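# Classical shadow estimation of unitary channels for adaptively chosen linear and non-linear properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadow estimation of unitary channels (CSEU) converts queries to an unknown $d$-dimensional unitary into classical data for later predictions. Existing CSEU guarantees assume that the properties are chosen independently of these data. We remove this assumption: each of $M$ requests may depend on all earlier answers, provided that the raw data stay with the predictor. For linear properties, our protocol matches the best known non-adaptive query complexity up to polylogarithmic factors and keeps the $\log M$ scaling. It also predicts adaptively chosen infinite-temperature out-of-time-ordered correlators of traceless Hermitian unitaries within error $\epsilon$, using $\tilde{\mathcal O}(d^{3/2}\epsilon^{-1/2}+d\epsilon^{-1})$ queries. The previous cost was of order $d^2/\epsilon$ even for one correlator. For $\epsilon$ below a constant and operators that may be nonlocal, we show that the new rate is optimal up to logarithmic factors. The protocol uses collective measurements, and we do not bound its classical running time.

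## I. Introduction

A complete description of an unknown $d$-dimensional unitary channel $\mathcal U$, accurate to $\epsilon$ in diamond distance, costs $\Theta(d^2/\epsilon)$ queries [3]. Classical shadows [4,5] are cheaper when only some properties will be needed, even if these are named after the experiment.

Li, Yi, Zhou, and Zhu [1] developed this idea for unitary channels. They predict $M$ linear properties $\mathrm{Tr}(O\,\mathcal U(\rho))$, with $\|O\|\le1$ and $\mathrm{Tr}(O^2)\le B$, from $\mathcal O(d(\epsilon^{-2}+\sqrt B\epsilon^{-1})\log M)$ queries. They also predict an out-of-time-ordered correlator (OTOC) from $\mathcal O(d\epsilon^{-2}+d^2\epsilon^{-1})$ queries. He *et al.* [2] reduced the cost of a linear property to order

$$N_{\rm lin}:=\min\Big\{\frac d{\epsilon^2}+\frac{d\sqrt B}{\epsilon},\ \frac{d^{3/2}}{\epsilon}\Big\},$$

and proved the lower bound $\Omega(\min\{d\epsilon^{-2},d^{3/2}\epsilon^{-1}\})$.

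Two limitations remain. First, the $\log M$ scaling is proved for a list that is independent of the data. Variational algorithms and machine learning, which motivate Ref. [1], choose each request from earlier answers, and such feedback can break shadow estimators [6]. Second, the OTOC bound is no better than tomography.

In this work we show that adaptivity costs only polylogarithmic factors. Our protocol records the matrix $U$ under Gaussian noise. Any family of estimators that works on such a record, linear or not, can then be made safe against adaptive requests (Theorem 1). This gives the rate $N_{\rm lin}$ for linear properties and the rate

$$N_{\rm otoc}:=\frac{d^{3/2}}{\sqrt\epsilon}+\frac d\epsilon$$

for infinite-temperature OTOCs (Theorem 2). The first rate is nearly optimal when $B\le\epsilon^{-2}$, by Ref. [2]. We prove that the second is nearly optimal for small $\epsilon$ when nonlocal operators are allowed (Sec. IV).

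**Table I.** Query complexities, with logarithmic factors omitted.

| Protocol | Adaptive requests? | Linear properties | OTOCs |
|---|---|---|---|
| Ref. [1] | No | $d\epsilon^{-2}+d\sqrt B\epsilon^{-1}$ | $d\epsilon^{-2}+d^2\epsilon^{-1}$ |
| Ref. [2] | No | $N_{\rm lin}$ | – |
| Ref. [2] with a stable median [8] | Yes | $\sqrt M\,N_{\rm lin}$ | – |
| Tomography [3] | Yes | $d^2\epsilon^{-1}$ | $d^2\epsilon^{-1}$ |
| This work | Yes | $N_{\rm lin}$ | $N_{\rm otoc}$ |

Section II defines the task, Sec. III gives the protocol, and Sec. IV gives the lower bound. Section V discusses earlier work, and Sec. VI concludes. The longer proofs are in the Appendices.

## II. Preliminaries

### A. Notation and definitions

Let $d=2^n$, $\mathcal U(\cdot)=U(\cdot)U^\dagger$, $0<\epsilon<1$, and $0<\delta\le1/3$. We write $\|\cdot\|$, $\|\cdot\|_2$, and $|\cdot|$ for the operator, Frobenius, and Euclidean norms. The letter $c$ denotes a sufficiently small positive constant. A tilde on $\mathcal O$ or $\Omega$ hides polylogarithmic factors.

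Complex matrices are regarded as real vectors. The symbols $g$ and $G$ denote standard Gaussian vectors and $d\times d$ matrices, so the real and imaginary parts of the entries of $G$ are independent $\mathcal N(0,1)$ variables. Set $\mathsf P_tf(x):=\mathbb E f(x+\sqrt t\,g)$. If $0\le f\le1$, then $\mathsf P_tf$ is $t^{-1/2}$-Lipschitz.

Call a random vector **$\sigma$-regular** if it is a $\sigma$-Lipschitz function of a standard Gaussian vector conditioned on a convex set. A tuple of independent $\sigma$-regular vectors is $\sigma$-regular. We need the following form of Maurey's inequality [9], proved in Appendix A.

**Lemma 1.** *Let $y,y'$ be independent copies of a $\sigma$-regular vector. If $\alpha(a)-\beta(b)\le|a-b|^2/(4\sigma^2)$ for all $a,b$, then $\mathbb E\,e^{\alpha(y)-\beta(y')}\le1$. Moreover, $\mathrm{Cov}(y)\preceq2\sigma^2I$, and every 1-Lipschitz $h$ satisfies*

$$\Pr\{|h(y)-\mathbb Eh(y)|>t\}\le2e^{-t^2/(4\sigma^2)}.$$

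### B. Adaptively chosen properties

A *property* is a function $E(\mathcal U)\in[-1,1]$. As in Ref. [1], we consider two families.

- **Linear properties:** $\mathrm{Tr}(O\,\mathcal U(\rho))$, where $\rho$ is a state and $O$ is Hermitian with $\|O\|\le1$ and $\mathrm{Tr}(O^2)\le B$. Here $1\le B\le d$.
- **OTOCs:** $C=d^{-1}\mathrm{Tr}[(U^\dagger WUV)^2]$, where $W,V$ are traceless Hermitian unitaries. We impose no locality condition.

**Definition 1** (Adaptive CSEU task). A learning algorithm queries $\mathcal U$ and hands classical data to a predictor. In each of $M$ later rounds, an analyst requests a property from the family and the predictor answers. The analyst may know $U$, the protocol, and all earlier answers, but does not see the data. The predictor may update its classical memory. For every $U$ and every analyst, all answers must be within $\epsilon$ with probability at least $1-\delta$.

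We count only queries. Classical computation is treated as exact, and all functions and strategies are measurable.

## III. Protocol for adaptive CSEU

### A. Learning phase

Given a number $r$ of snapshots and a noise parameter $\sigma$, set $\nu=rd/(2\sigma^2)$ and proceed as follows.

1. Draw $t\sim\mathrm{Poisson}(\nu)$ and prepare $t$ copies of the Choi state $|\upsilon\rangle=d^{-1/2}\sum_iU|i\rangle\otimes|i\rangle$.
2. Measure the POVM $\pi^{-d^2}e^{-|z|^2}(|z\rangle\langle z|)^{\otimes t}\,dz/t!$, with $z\in\mathbb C^{d\times d}$, on the symmetric subspace.
3. Output $X_i=\sqrt{d/\nu}\,z+\sigma(G_i'-\bar G')$ for $i=1,\dots,r$, where the $G_i'$ are fresh and $\bar G'$ is their average.

Step 2 is the symmetric collective measurement [10,5,1], with a random length attached to the outcome.

**Lemma 2.** *With $\mathcal O(rd/\sigma^2+\log(1/\delta))$ queries one can produce, up to total variation distance $\delta$, snapshots $X_i=e^{\mathrm i\vartheta}U+\sigma G_i$, where $\vartheta,G_1,\dots,G_r$ are independent.*

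At high precision we first amplify the difference between $U$ and a rough estimate, as in Ref. [3]. The resulting snapshots are not Gaussian, but they remain regular and unbiased.

**Lemma 3.** *Let $\lambda=\ln(2r/\delta)$ and $\sigma\le(d\lambda)^{-1/2}$. With $\mathcal O(rd^{3/2}\sqrt\lambda/\sigma)$ queries one can produce $r$ snapshots whose law is within total variation distance $\delta$ of a mixture of the following kind. In each component, the snapshots are i.i.d. and $\sigma$-regular, and their mean is a phase multiple of $U$.*

Both lemmas are proved in Appendix B.

### B. Prediction phase

We first solve a classical problem. The predictor holds independent copies $y_0,\dots,y_L$ of a $\sigma$-regular vector $y\in\mathbb R^D$. Given any function $f:\mathbb R^D\to[0,1]$, it must estimate $\mathbb Ef(y+\sqrt s\,g)$ within $\eta\in(0,1)$. Set

$$L=\lceil\log_2(2D)\rceil,\quad \ell=\ln\frac{20DM}{\delta},\quad \tau=\frac\eta{L+2},\quad \Delta=\frac s{L+1}.$$

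For a bounded function $\phi$, define the Markov operator

$$\mathsf K_\phi f:=\frac{\mathsf P_\Delta(e^\phi f)}{\mathsf P_\Delta(e^\phi)} .$$

**Algorithm 1.** Start with $\phi_1=\dots=\phi_L=0$, and let $\tilde y_0$ be $y_0$ rounded to the grid $(\sigma/\sqrt D)\mathbb Z^D$. On each request $f$:

1. Set $f_L=f$.
2. For $j=L,\dots,1$, run *link $j$*:
   - Compute $e=(\mathsf P_{(j+1)\Delta}f_j)(y_j)-(\mathsf P_{j\Delta}\mathsf K_{\phi_j}f_j)(y_{j-1})$.
   - If $|e|>\tau$, *update* $\phi_j\leftarrow\phi_j+4\tau\,\mathrm{sgn}(e)f_j$ and repeat the test.
   - Otherwise set $f_{j-1}=\mathsf K_{\phi_j}f_j$.
3. Return $(\mathsf P_\Delta f_0)(\tilde y_0)$.

The functions $\phi_j$ persist between requests. Link $j$ translates a question about $y_j$ into a question about $y_{j-1}$. The two samples have the same distribution, so the analyst can force many updates only by knowing a lot about their noise. That knowledge comes only through link $j$ and its neighbors. As a result, the number of updates at least halves from each link to the next, and the last sample never affects the interaction.

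**Proposition 1.** *Suppose $\Delta\ge8\ell\sigma^2/\tau^2$. For any analyst who adaptively submits $M$ functions $f:\mathbb R^D\to[0,1]$, with probability at least $1-\delta$ every answer of Algorithm 1 is within $\eta$ of $\mathbb Ef(y+\sqrt s\,g)$.*

The proof is in Appendix C.

### C. Performance guarantees

Say that a family of properties is **predictable at noise level $v$** if, for some constant $k$, each property $E$ has a real estimator $\hat E$ satisfying

$$\mathbb E\big|\hat E(U+\sqrt v\,G_1,\dots,U+\sqrt v\,G_k)-E(\mathcal U)\big|^2\le\epsilon^2/32\quad\text{for every unitary }U. \tag{1}$$

This condition concerns one fixed request. Put

$$\Lambda:=\log^4d\cdot\log\frac{dM}{\epsilon\delta}.$$

**Theorem 1.** *If a family is predictable at noise level $v\le1$, its adaptive CSEU task can be completed with $\mathcal O(\Lambda d/v)$ queries. If also $v\le1/d$ and the estimators are real-linear in each argument, then $\mathcal O(\Lambda d^{3/2}/\sqrt v)$ queries suffice.*

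*Proof.* We use Proposition 1 with $D=2kd^2$, $\eta=1/4$, failure probability $\delta/2$, and $\mathcal O(M/\epsilon)$ requests. Take $\sigma^2=cv/(L^3\ell)$, so that its hypothesis holds whenever $s\ge v/2$. Collect $r=k(L+1)$ snapshots, allowing total variation error $\delta/2$, and group them into $k$-tuples $y_0,\dots,y_L$. Condition on the phase or mixture component. Absorb the phase into $U$, which leaves $\mathcal U$ unchanged.

For the first claim, use Lemma 2 and $s=v-\sigma^2$. This costs $\mathcal O(L^4\ell d/v)$ queries, and $y+\sqrt s\,g$ has exactly the law in Eq. (1).

For the second claim, use Lemma 3 and $s=v-2\sigma^2$. This costs $\mathcal O(L^{5/2}\ell d^{3/2}/\sqrt v)$ queries. The $k$ components of $y+\sqrt s\,g$ are independent, with mean $U$ and covariance at most $vI$. With the others fixed, the error is affine in each component. Replacing the components one at a time by $U+\sqrt v\,G_a$ can therefore only increase the mean squared error.

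In both cases, $\hat E(y+\sqrt s\,g)$ is within $\epsilon/2$ of $E$ with probability at least $7/8$. To answer a request, submit $f=\mathbf 1\{\hat E>t\}$ for every $t\in(\epsilon/2)\mathbb Z\cap[-2,2]$, and report the least $t$ whose answer is below $1/2$. On the success event of Proposition 1, the answer is at least $5/8$ for $t<E-\epsilon/2$ and at most $3/8$ for $t\ge E+\epsilon/2$. So the reported value is within $\epsilon$ of $E$. ∎

**Theorem 2.** *The adaptive CSEU task can be completed with $\mathcal O(\Lambda N_{\rm lin})$ queries for linear properties, and with $\mathcal O(\Lambda N_{\rm otoc})$ queries for the OTOCs of Sec. II B.*

*Proof.* Write $Z_a=U+\sqrt v\,G_a$. For a linear property use $\hat E=\mathrm{Re}\,\mathrm{Tr}(OZ_1\rho Z_2^\dagger)$. The three noise terms of the trace are uncorrelated, so the mean squared error is at most

$$4v\|OU\rho\|_2^2+4v^2\|O\|_2^2\|\rho\|_2^2\le4v+4v^2B.$$

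Thus Eq. (1) holds with $v=c\min\{\epsilon^2,\epsilon/\sqrt B\}$. If $\epsilon\ge d^{-1/2}$, then $d/v=\mathcal O(N_{\rm lin})$. Otherwise $v=c\epsilon^2\le1/d$ and $d^{3/2}/\sqrt v=\mathcal O(N_{\rm lin})$.

For an OTOC use $\hat E=d^{-1}\mathrm{Re}\,\mathrm{Tr}(Z_1^\dagger WZ_2VZ_3^\dagger WZ_4V)$. A trace of $j\ge1$ independent factors $G_a$ or $G_a^\dagger$, separated by fixed unitaries, has second absolute moment $(2d)^j$. The mean squared error is therefore at most $[(1+2vd)^4-1]/d^2$, and Eq. (1) holds with $v=c\min\{\sqrt{\epsilon/d},\epsilon^2d\}$. Apply the first bound of Theorem 1 if $\epsilon\ge1/d$, and the second otherwise. ∎

## IV. Lower bound for the query complexity

The OTOC bound in Theorem 2 cannot be improved beyond logarithmic factors, even for a single request.

**Theorem 3.** *There are constants $\epsilon_0>0$ and $d_0$ with the following property. If $d\ge d_0$ and $1/d\le\epsilon\le\epsilon_0$, then every protocol for the OTOCs of Sec. II B with $M=1$ and $\delta=1/3$ needs*

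$$\Omega\Big(\frac{d^{3/2}}{\sqrt\epsilon\,\log d}\Big)$$

*queries. This holds even if inverse and controlled queries are allowed.*

We prove the theorem in two parts. By monotonicity in $\epsilon$ we may assume $\epsilon\ge8/d$.

### Part 1: Encoding an interleaved product

Write $\mathbb C^d=\mathbb C^4\otimes\mathbb C^{2m}$, with $m=d/8$. For unitaries $T_a,F_a$ on $\mathbb C^{2m}$, let $U=\sum_{a=1}^4|a\rangle\langle a|\otimes T_a$ and

$$W=|2\rangle\langle1|\otimes F_1+|4\rangle\langle3|\otimes F_3+\text{h.c.},\qquad V=|3\rangle\langle2|\otimes F_2+|1\rangle\langle4|\otimes F_4+\text{h.c.}$$

Then $W,V$ are traceless Hermitian unitaries, and block multiplication gives

$$C=\frac1{2m}\mathrm{Re}\,\mathrm{Tr}\big(F_4T_4^\dagger F_3T_3F_2T_2^\dagger F_1T_1\big). \tag{2}$$

Let $R_1,\dots,R_4,A_1,A_2,A_3$ be independent Haar-random elements of the orthogonal group $\mathrm O(m)$. Take $T_1,T_2^\dagger,T_3,T_4^\dagger$ to be $R_1\oplus I,\dots,R_4\oplus I$, and take $F_a=A_a\oplus I$ for $a\le3$. For a real matrix $Y$ with $\|Y\|\le1$, take

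$$F_4=\begin{pmatrix}Y^\top&(I-Y^\top Y)^{1/2}\\(I-YY^\top)^{1/2}&-Y\end{pmatrix}.$$

Then $2mC+\mathrm{Tr}\,Y=\mathrm{Tr}(Y^\top Q)$, where

$$Q:=R_4A_3R_3A_2R_2A_1R_1 .$$

The classical data $S$ depend on these matrices only through the $R_a$. With probability at least $2/3$, they yield an estimate of $\mathrm{Tr}(Y^\top Q)$ within $2\epsilon m$.

### Part 2: Reduction from a testing problem

Let $\psi_1,\dots,\psi_{m/2}$ be an independent uniformly random orthonormal frame in $\mathbb R^m$. Put $\theta_i=Q\psi_i$ and $\gamma=100\epsilon$. We draw vectors $b_1,\dots,b_{m/2}$ in one of two ways.

- **Null case.** The $b_i$ are fresh standard Gaussian vectors.
- **Planted case.** On the span of $\theta_1,\dots,\theta_{i-1}$, the vector $b_i$ is a fresh standard Gaussian. On the orthogonal complement it equals $\gamma r_i\theta_i+\sqrt{1-\gamma^2}\,g_i$. Here $g_i$ is a fresh standard Gaussian on that complement, and $r_i$ is the length of another one.

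**Lemma 4.** *Suppose $\epsilon_0$ is small enough, $d$ is large enough, and $S$ is obtained from $N\le cd^{3/2}/(\sqrt\epsilon\ln d)$ queries. Then the two laws of $(S,A,\psi,b)$ are within total variation distance $1/20$.*

The lemma is proved in Appendix D. Suppose a successful protocol uses this few queries, and set $Y=(3\sqrt m)^{-1}\sum_ib_i\psi_i^\top$. In both cases $Y$ and the $A_a$ are independent of $S$ given $U$, so the protocol's guarantee applies.

In the null case, $\|Y\|\le1$ with probability $1-o(1)$, by the standard bound on the norm of a Gaussian matrix. By Lemma 4, the same event has probability at least $19/20-o(1)$ in the planted case.

Next, $\mathrm{Tr}(Y^\top Q)=(3\sqrt m)^{-1}\sum_i\langle b_i,\theta_i\rangle$ has variance at most $1/18$ in both cases. Its mean is zero in the null case. Since $\mathbb Er_i\ge\sqrt{m/2}$, its mean is at least $11\epsilon m$ in the planted case.

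Accept if $\|Y\|\le1$ and the estimate of $\mathrm{Tr}(Y^\top Q)$ exceeds $5\epsilon m$. Since $\epsilon m\ge1$, Chebyshev's inequality shows that this test accepts with probability at most $1/3+1/162$ in the null case. It accepts with probability at least $2/3-1/162-1/20-o(1)$ in the planted case. This contradicts Lemma 4 and proves Theorem 3. ∎

For smaller errors, take $T_a=T$ for all $a$, $F_3=F_4=I$, and Pauli operators $F_1,F_2$ in Eq. (2). Then $C$ is an entry of the Pauli transfer matrix of $T$. Medians of $\mathcal O(\log d)$ runs estimate all these entries within $\epsilon$. By Theorem 3.2 of Ref. [2], that task requires $\tilde\Omega(d/\epsilon)$ queries when $\epsilon<c/d$. Together with Theorem 3 and monotonicity, this gives the lower bound $\tilde\Omega(N_{\rm otoc})$ for all $\epsilon\le\epsilon_0$.

## V. Comparison with previous works

### A. Adaptive predictions for quantum states

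References [6,7] obtain $\log M$ scaling for adaptively chosen observables of bounded Frobenius norm. They learn the state from prediction errors and pay the square root of the number of errors. A unitary can encode $d/2$ independent bits in a Boolean oracle, so a learner of the channel makes $\Omega(d)$ errors. That approach therefore gives no better than $d^{3/2}$ queries at constant $B$ and $\epsilon$, where Theorem 2 gives $\tilde{\mathcal O}(d)$. Algorithm 1 avoids this cost by learning only the discrepancies between snapshots.

### B. Adaptive data analysis

Counting short transcripts [13] and multiplicative updates [14] are standard tools. The closest predecessors of our chain are the estimator–corrector–learner scheme for robust streaming [11] and the hierarchy of sample blocks in Ref. [12], where corrections also become rarer toward the top. The latter treats statistical queries on a finite domain.

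Our additions are the translation of requests by $\mathsf K_\phi$ and its analysis through Maurey's inequality, which allow arbitrary non-linear requests. For example, take the $y_j$ to be batch averages of samples from $\mathcal N(x,I_D)$ with unknown $x$, and let $s=1-\sigma^2$. Proposition 1 then answers $M$ adaptive statistical queries from $\mathcal O(\eta^{-2}\log^4(2D)\log(DM/\delta))$ samples. Arbitrary distributions in dimension polynomial in $M$ require $\Omega(\sqrt M)$ samples [15].

### C. OTOCs and lower-bound methods

Reference [20] studies shadows for OTOCs of low-weight Pauli operators, a restricted family to which Theorem 3 does not apply. Our lower bound combines dimension counting [19,2] with the hypercontractive method from communication complexity [16,17]. Traces of interleaved unitary products were studied as a communication problem in Ref. [18].

## VI. Conclusion

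The best known query complexity for linear properties of unitary channels survives adaptively chosen requests, up to polylogarithmic factors. For general infinite-temperature OTOCs at small constant error, the dimension dependence in Ref. [1] improves from $d^2$ to $d^{3/2}$, and this exponent is optimal.

Algorithm 1 evaluates high-dimensional integrals, and we have not given an efficient implementation. We also have not determined how far the factor $\log^4d$ can be reduced.

## Appendix A: Proof of Lemma 1

Write $y=T(x)$, where $T$ is $\sigma$-Lipschitz and $x$ has the conditioned Gaussian density $p$. Convexity of the support gives

$$p(x)p(x')\le e^{-|x-x'|^2/4}\,p\big(\tfrac{x+x'}2\big)^2.$$

Hence $e^{\alpha(Tx)}p(x)\cdot e^{-\beta(Tx')}p(x')\le p(\frac{x+x'}2)^2$. The Prékopa–Leindler inequality now gives $\mathbb Ee^{\alpha(y)}\,\mathbb Ee^{-\beta(y')}\le1$.

For a 1-Lipschitz $h$ and real $u$, take $\alpha=uh$ and $\beta=uh+u^2\sigma^2$. Jensen's inequality in $y'$ gives $\mathbb Ee^{u(h-\mathbb Eh)}\le e^{u^2\sigma^2}$, which implies the remaining claims. ∎

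## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The POVM is normalized, because a complex Gaussian vector with density $\pi^{-d^2}e^{-|z|^2}$ has $\mathbb E(|z\rangle\langle z|)^{\otimes t}=t!\,\Pi_{\rm sym}$. Averaged over $t$, the outcome has density

$$\pi^{-d^2}e^{-|z|^2-\nu}\sum_t\frac{\nu^t|\langle z|\upsilon\rangle|^{2t}}{(t!)^2}
=\int_0^{2\pi}\frac{d\vartheta}{2\pi}\,\pi^{-d^2}e^{-|z-e^{\mathrm i\vartheta}\sqrt\nu\,\upsilon|^2}.$$

Thus $\sqrt{d/\nu}\,z$ is distributed as $e^{\mathrm i\vartheta}U+\sigma G/\sqrt r$. Given $\vartheta$, the outputs of Step 3 are jointly Gaussian with covariance $\sigma^2I$. To bound the number of queries, abort if $t>2\nu+\ln(1/\delta)$. This has probability at most $\delta$, since $\mathbb Ee^t=e^{(e-1)\nu}$. ∎

*Proof of Lemma 3.* Put $p=\lceil1/(\sigma\sqrt{d\lambda})\rceil$ and $\sigma_0=c/\sqrt{d\lambda}$. By Ref. [3], $\mathcal O(pd^2\log(1/\delta))$ queries yield, except with probability $\delta/3$, a unitary $U_0$ such that $\|U_0^\dagger U-I\|\le1/(20p)$ for a suitable phase of $U$. Then $J=(U_0^\dagger U)^p$ satisfies $\|J-I\|\le1/20$, and one use of its channel costs $p$ queries.

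Apply Lemma 2 to $J$, with error $\delta/3$, to obtain $J_i=e^{\mathrm i\vartheta}J+\sigma_0G_i$ for $i=0,\dots,r$. The total cost is $\mathcal O(prd^2\lambda)$, as claimed. Since $\Pr\{\|G\|>4\sqrt d+t\}\le e^{-t^2/2}$, we have $\sigma_0\|G_i\|\le1/20$ for all $i$ except with probability $\delta/3$.

Condition on this event and on $U_0,\vartheta,G_0$. The matrices $G_1,\dots,G_r$ remain independent. Each is a Gaussian conditioned on a convex set that is invariant under phases.

Let $\omega$ be the phase of $\mathrm{Tr}\,J_0$. Then $\bar\omega e^{\mathrm i\vartheta}=e^{\mathrm i\varphi}$, with $|\varphi|\le\pi$ and $|e^{\mathrm i\varphi}-1|\le1/5$. Hence $\|\bar\omega J_i-I\|<1/2$. Output

$$X_i=U_0(\bar\omega J_i)^{1/p},$$

with the root defined by the binomial series.

Because $\big|j\binom{1/p}{j}\big|\le1/p$ for $j\ge1$, the root is $(2/p)$-Lipschitz in Frobenius norm on the operator-norm ball of radius $1/2$ about $I$. As $2\sigma_0/p\le\sigma$, each $X_i$ is $\sigma$-regular.

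Finally, $\zeta\mapsto(e^{\mathrm i\varphi}J+\zeta\sigma_0G_i)^{1/p}$ is holomorphic near the closed unit disk. Phase invariance of $G_i$ and the mean value property give $\mathbb EX_i=U_0(e^{\mathrm i\varphi}J)^{1/p}=e^{\mathrm i\varphi/p}U$. ∎

## Appendix C: Proof of Proposition 1

Fix the analyst's randomness.

### 1. A score for each link

For bounded $\phi$, define

$$\Phi_j(\phi):=\frac\Delta{2\sigma^2}\Big[(\mathsf P_{(j+1)\Delta}\phi)(y_j)-(\mathsf P_{j\Delta}\ln\mathsf P_\Delta e^\phi)(y_{j-1})\Big].$$

Then $\Phi_j(0)=0$. Every $f_j$ takes values in $[0,1]$, so Hoeffding's lemma gives the pointwise bound

$$\ln\mathsf P_\Delta e^{\phi+uf_j}\le\ln\mathsf P_\Delta e^\phi+u\,\mathsf K_\phi f_j+u^2/8.$$

Taking $u=4\tau\,\mathrm{sgn}(e)$ shows that each update raises $\Phi_j(\phi_j)$ by at least

$$\frac\Delta{2\sigma^2}(4\tau^2-2\tau^2)\ge8\ell. \tag{C1}$$

For any vectors $x,h$, a Gaussian change of measure and Jensen's inequality give

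$$\ln\mathsf P_\Delta e^\phi(x)=\ln\mathbb E\,e^{\phi(x+h+\sqrt\Delta g)-\langle h,g\rangle/\sqrt\Delta-|h|^2/(2\Delta)}\ge\mathsf P_\Delta\phi(x+h)-\frac{|h|^2}{2\Delta}.$$

Take $h=y_j-y_{j-1}$ and average over $x\sim\mathcal N(y_{j-1},j\Delta I)$. We obtain

$$\Phi_j(\phi)\le\frac{|y_j-y_{j-1}|^2}{4\sigma^2}$$

for all values of the two samples. With Eq. (C1), this shows that every link makes finitely many updates. With Lemma 1, it gives

$$\Pr\{\Phi_j(\phi)\ge t\}\le e^{-t}\quad\text{for each fixed }\phi. \tag{C2}$$

### 2. Counting the updates

Record each update as a *message* stating its link, round, and sign. Regard the coordinates of $\tilde y_0$ as $D$ messages sent by a link 0 before the first round. Let $n_j$ be the total number of messages from link $j$, so $n_0=D$, and set $n_{L+1}=0$.

By Lemma 1 and Markov's inequality, $|y_0-\mathbb Ey|^2\le6D\sigma^2/\delta$ except with probability $\delta/3$. On this event, each coordinate of $\tilde y_0$ has one of at most $8D/\delta$ offsets from the rounded mean. All messages then lie in a fixed alphabet of size at most $2LM+8D/\delta\le e^\ell$.

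Fix $1\le j\le L$ and condition on all samples other than $y_{j-1},y_j$. Only links $j-1,j,j+1$ read these two samples. Given the chronological list of their messages up to some moment, we can replay the interaction up to that moment without knowing $y_{j-1},y_j$:

- At a test of one of these links, an update occurs exactly when the next unread message names that link and round.
- The other links are run on the conditioned samples.
- The functions $f_i$ are determined by the request and the $\phi$'s. The answer is determined by $f_0$ and $\tilde y_0$, and the answers determine the next request.

Consequently, lists of length $q$ produce at most $e^{\ell q}$ candidates for $\phi_j$, and these candidates do not depend on $y_{j-1},y_j$. Apply Eq. (C2) to each with $t=2\ell q$, and sum over $q\ge1$ and over $j$. The total failure probability is at most $2Le^{-\ell}\le\delta/3$.

Outside these failure events, consider the last update of link $j$, if there is one. Equation (C1) gives

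$$8\ell n_j\le2\ell(n_{j-1}+n_j+n_{j+1}),\qquad\text{that is,}\qquad3n_j\le n_{j-1}+n_{j+1}.$$

This also holds when $n_j=0$. Downward induction from $n_{L+1}=0$ yields $n_j\le n_{j-1}/2$. Hence $n_L\le D2^{-L}<1$, so link $L$ never updates.

### 3. Accuracy

Consider the modified algorithm in which $\phi_L$ is frozen at zero. It never needs $y_L$, so its requests are independent of $y_L$. By Lemma 1, all of them satisfy

$$|\mathsf P_sf(y_L)-\mathbb Ef(y+\sqrt s\,g)|\le\tau,$$

except with probability $2Me^{-\tau^2s/(4\sigma^2)}\le\delta/3$. When $n_L=0$, the actual and modified runs coincide.

For a given request, put $p_j=\mathsf P_{(j+1)\Delta}f_j(y_j)$. Then $p_L=\mathsf P_sf(y_L)$, and the stopping rule gives $|p_j-p_{j-1}|\le\tau$. Rounding $y_0$ changes $p_0$ by at most $\sigma/\sqrt\Delta\le\tau$. The total error is at most $(L+2)\tau=\eta$. ∎

## Appendix D: Proof of Lemma 4

Take $\epsilon_0$ small enough that $\gamma\le1/4$. Let $\mathsf T_u$ be the Gaussian noise operator, which multiplies Hermite polynomials of degree $t$ by $u^t$.

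### 1. Reduction to one column

Let $\Gamma_i$ record $\psi_1,\dots,\psi_{i-1}$ and their successive images under the seven factors of $Q$. The earlier vectors $b_1,\dots,b_{i-1}$ are generated from $\Gamma_i$ using fresh randomness. By the chain rule and convexity, the relative entropy of the planted law from the null law is at most

$$\sum_{i=1}^{m/2}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(b_i\mid\Gamma_i,S,A,\psi)\,\big\|\,\mathcal N(0,I)\big). \tag{D1}$$

Fix $i$ and $\Gamma_i$, and put $k=m-i+1>m/2$. Restrict each factor to the orthogonal complement of its recorded input frame, and choose bases. The restrictions are independent Haar elements of $\mathrm O(k)$, which we again call $R_a,A_a$. The vector $\psi=\psi_i$ is uniform on the unit sphere of $\mathbb R^k$, and the later $\psi$'s play no role. Only the component $b=\gamma r_iQ\psi+\sqrt{1-\gamma^2}\,g_i\in\mathbb R^k$ contributes to Eq. (D1).

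Purify the learning algorithm and defer its measurements. Its final vector is a polynomial of degree at most $N$ in the $4m^2$ entries of the original $R_a$, also with inverse or controlled queries. It therefore lies in a fixed subspace of dimension at most $(4m^2+1)^N\le d^{2N}$.

Use the outcome law of the maximally mixed state on this subspace as a reference measure. Every likelihood $p(S\mid R)$ is then at most $d^{2N}$. Moreover, $p(S\mid\Gamma_i)<d^{-3}$ with probability at most $d^{-3}$. By convexity, the divergence in Eq. (D1) never exceeds $-\frac k2\ln(1-\gamma^2)\le k$, so these outcomes contribute at most $d^{-2}$.

Fix any other outcome $S$. The posterior density of $R=(R_1,\dots,R_4)$ relative to Haar measure is at most $e^h$, where

$$h=(2N+3)\ln d .$$

The $A_a$ and $\psi$ remain uniform and independent of $R$.

### 2. Expansion in spherical harmonics

Let $d_t$ and $\xi_t$ be the dimension and character of the irreducible representation of $\mathrm O(k)$ on spherical harmonics of degree $t$. Let $\mu_t$ be the degree-$t$ component of the law of $Q\psi$ given $A,\psi$.

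The function $\mu_t(x/|x|)$ is orthogonal in Gaussian space to all polynomials of degree below $t$. Hence $\mathsf T_\gamma$ multiplies its norm by at most $\gamma^t$. Different $t$ remain orthogonal, because $\mathsf T_\gamma$ commutes with rotations. Since $r_i$ is the length of a Gaussian vector, the density of $b$ relative to $\mathcal N(0,I)$ is $\sum_t\mathsf T_\gamma\mu_t$. Thus

$$\mathrm{KL}\le\chi^2\le\sum_{t\ge1}\gamma^{2t}\|\mu_t\|_{L^2}^2 .$$

If the law of $Q\psi$ has no $L^2$ density, the same bound follows by smoothing and lower semicontinuity.

Let $R'$ be an independent sample from the posterior, and form $Q'$ from $R'$ and the same $A$. Then $\|\mu_t\|_{L^2}^2$ is the expectation of the degree-$t$ reproducing kernel at $(Q\psi,Q'\psi)$. Its average over $\psi$ is $\mathbb E\,\xi_t(Q^\top Q')$. Averaging over $A_3,A_2,A_1$ in turn with Schur's lemma gives

$$\mathbb E_{A,\psi}\,\mathrm{KL}\le\mathbb E_{R,R'}\sum_{t\ge1}\frac{\gamma^{2t}}{d_t^3}\prod_{a=1}^4|\xi_t(R_a^\top R_a')| . \tag{D2}$$

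Since $|\xi_t|\le d_t$, this sum is always at most $(1-\gamma^2)^{-k}\le e^{k/2}$.

### 3. Overlap of two posterior samples

Fix $a$ and put $w=R_a^\top R_a'$. Let $H,H'$ be independent copies of the positive polar factor of a real standard Gaussian $k\times k$ matrix. By invariance, $\mathbb EH=\alpha\sqrt k\,I$ for some $\alpha$. Hölder's inequality, with $\mathbb E\,\mathrm{Tr}H^2=k^2$ and $\mathbb E\,\mathrm{Tr}H^4\le3k^3$, gives $\alpha^2\ge1/3$.

The matrices $X=R_aH$ and $X'=R_a'H'$ are independent, with a common density $f\le e^h$ relative to Gaussian measure. Gaussian hypercontractivity [21] states that $\langle f,\mathsf T_uf\rangle\le\|f\|_{1+|u|}^2$, and the right side is at most $e^{2|u|h}$. By Mehler's formula,

$$\mathbb E\exp\frac{2u\,\mathrm{Tr}(X^\top X')-u^2(\|X\|_2^2+\|X'\|_2^2)}{2(1-u^2)}\le\langle f,\mathsf T_uf\rangle\le e^{2|u|h}.$$

Take $u=\pm k^{-1/2}$ and apply Jensen's inequality in $H,H'$:

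$$\mathbb E\exp\frac{\pm\alpha^2\sqrt k\,\mathrm{Tr}\,w-k}{1-1/k}\le e^{2h/\sqrt k}.$$

By Markov's inequality, except with probability $2e^{-k}$,

$$|\mathrm{Tr}\,w|\le\kappa:=6(\sqrt k+h/k). \tag{D3}$$

Pairs $(R,R')$ that violate Eq. (D3) for some $a$ therefore contribute at most $8e^{-k/2}$ to Eq. (D2).

### 4. Bounding the characters

The harmonic characters have the generating function

$$\sum_t\xi_t(w)z^t=\frac{1-z^2}{\det(I-zw)}=(1-z^2)\exp\sum_{j\ge1}\frac{z^j\,\mathrm{Tr}\,w^j}j .$$

Under Eq. (D3), its modulus is at most $2e^{\kappa|z|+k|z|^2}$ for $|z|\le1/2$. For $1\le t\le k$, Cauchy's estimate on the circle $|z|=\sqrt t/\kappa$ gives $|\xi_t(w)|\le(6\kappa/\sqrt t)^t$. Also $d_t\ge\binom{k+t-2}t\ge(k/2t)^t$. The $t$-th term of Eq. (D2) is thus at most $(\beta t/k)^t$, where

$$\beta=\frac{8\cdot6^4\gamma^2\kappa^4}{k^2}=\mathcal O\Big(\epsilon^2+\frac{\epsilon^2h^4}{d^6}\Big).$$

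For small enough $c$ and $\epsilon_0$ we have $\beta\le10^{-3}$. The terms with $t\le k$ then sum to at most $\sum_tt\beta^t/k\le2\cdot10^{-3}/k$. For $t>k$, each term is at most $\gamma^{2t}d_t\le(4\gamma^2)^t\le4^{-t}$.

Each summand of Eq. (D1) is therefore at most $2\cdot10^{-3}/k+d^{-2}+e^{-\Omega(k)}$. Since $k>m/2$, the total is at most $2\cdot10^{-3}+o(1)$. Pinsker's inequality bounds the total variation distance by $1/20$ for large $d$. ∎
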